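\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\ \middle|\ {#2}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\PPst}[2]{\mathbb{P}\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\iidsim}{\stackrel{\textnormal{iid}}{\sim}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Unif}{\textnormal{Unif}}
\newcommand{\Bal}{\mathrm{Bal}_n}

\title{Monte Carlo testing without joint exchangeability:\\ an elementary proof of the factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

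\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo test ranks the observed data among $m$ simulated copies. Barber and Ramdas showed that the resulting p-value satisfies $\mathbb{P}\{p_m\leq\alpha\}\leq 2\alpha$ when the copies are drawn independently given the data, and the data and a single copy are i.i.d.\ given some latent variable. Their proof uses the theory of p*-variables and the preservation of convex orders under binomial mixing. We prove the same theorem, for every finite $m$ and for $m=\infty$, in two displayed formulas that use neither tool. The only ingredients are that a variance is nonnegative, a union bound over two symmetric events, and the mean of a uniform order statistic. The argument also works under a strictly weaker assumption, and it shortens the proof of their total variation bounds.
\end{abstract}

\section{Introduction}
Consider testing whether an observation $X\in\cX$ was drawn from a distribution $Q_0$, using a fixed statistic $T:\cX\to\R$ that tends to be large when this hypothesis fails. Given a probability kernel $P$ for simulating copies of the data, the Monte Carlo p-value is
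\begin{equation}\label{eqn:pm}
p_m=\frac{1+\sum_{i=1}^m\One{T(X_i)\geq T(X)}}{m+1},\qquad X_1,\dots,X_m\mid X\iidsim P(\cdot\mid X).
\end{equation}
In the classical case $P(\cdot\mid x)=Q_0$, the $m+1$ samples are exchangeable under the null, and so $\PP{p_m\leq\alpha}\leq\alpha$.

\subsection{Copies that depend on the data}\label{sec:background}
When $Q_0$ is hard to sample from, one may instead produce each copy by running a Markov chain from $X$. The observation then plays a special role among the samples, and $p_m$ need not be valid. \citet{besag1989} restore the symmetry by growing all of the copies from one random hub. \citet{barber2026} keep~\eqref{eqn:pm} as it is, and prove that for a class of \emph{forward--backward} kernels, which includes every even power of a reversible kernel, the Type-I error is at most $2\alpha$.

Their proof, the only one we know of for finite $m$, works in the decreasing convex order. They write the large-$m$ limit $p_\infty$ as a conditional expectation of a valid p-value, which places it below the uniform distribution in this order. They next show that binomial mixing preserves the order, using a convexity property of exponential families \citep{shaked1980,schweder1982}, and deduce that $p_m$ also lies below the uniform. Finally they invoke the theorem that any such variable is a valid p-value after doubling \citep{wang2024}.

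\subsection{Our contributions}
We give a proof that needs no ordering of distributions and no result on averages of p-values. It consists of two observations.
\begin{itemize}
\item Let $A$ be the set of data values at which $p_\infty\leq t$, and let $a=Q_0(A)$. The chance that the data and one copy both fall in $A$ is at least $a^2$ and at most $2ta$. Hence $a\leq 2t$.
\item Comparing $p_m$ with $\alpha$ amounts to comparing $p_\infty$ with an independent threshold of mean at most $\alpha$. The bound $2t$ is linear, so it can be averaged over this threshold.
\end{itemize}
The complete proof is Section~\ref{sec:proof_main}, which can be read directly after the statement of Theorem~\ref{thm:main}. The other results below are by-products. Both observations adapt classical ideas, whose sources we give in Section~\ref{sec:discussion}.

\section{Theoretical guarantees}
Throughout, $\cX$ is a standard Borel space, all sets and functions are measurable, and we work under the null, with $X\sim Q_0$ and $X'\mid X\sim P(\cdot\mid X)$. We extend~\eqref{eqn:pm} to $m=\infty$ by setting
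\[p_\infty=q(X),\qquad\textnormal{where } q(x)=P\big(\{x':T(x')\geq T(x)\}\mid x\big).\]
In other words, $p_\infty=\PPst{T(X')\geq T(X)}{X}$. Ties in $T$ are allowed.

\subsection{The guarantee for forward--backward kernels}
Following \citet{barber2026}, we say that $P$ is \emph{forward--backward} relative to $Q_0$ if
\begin{equation}\label{eqn:fb}
\textnormal{$X$ and $X'$ are conditionally i.i.d.\ given some random variable $Y$.}
\end{equation}
Their main theorem is the following.

\begin{theorem}[{\citealp[Theorem 1]{barber2026}}]\label{thm:main}
Under~\eqref{eqn:fb}, for every $m\in\{1,2,\dots\}\cup\{\infty\}$ and every $\alpha\in[0,1]$,
\[\PP{p_m\leq\alpha}\leq 2\alpha.\]
\end{theorem}

\noindent Along the way, the original proof shows that $p_m$ is a p*-variable. We do not need this stronger property, but Appendix~\ref{app:pstar} shows that our method recovers it too.

\subsection{A guarantee under a covariance condition}
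Our proof uses $Y$ only to see that $(X,X')$ is exchangeable, and that the events $\{X\in A\}$ and $\{X'\in A\}$ are not negatively correlated. We can therefore dispense with $Y$, and even allow some negative correlation.

\begin{theorem}\label{thm:cov}
Suppose that $(X,X')$ is an exchangeable pair and that, for some $\lambda\in[0,1]$,
\begin{equation}\label{eqn:cov}
\textnormal{Cov}\big(\One{X\in A},\One{X'\in A}\big)\geq-\lambda\,\textnormal{Var}\big(\One{X\in A}\big)\quad\textnormal{for all }A\subseteq\cX.
\end{equation}
Then, for every finite or infinite $m$ and every $\alpha\in[0,1]$,
\[\PP{p_m\leq\alpha}\leq\frac{2\alpha+\lambda}{1+\lambda}.\]
\end{theorem}

\noindent The case $\lambda=0$ already covers kernels that are not forward--backward (Example~\ref{ex:cycle}).

\subsection{The guarantee under a total variation condition}
The second theorem of \citet{barber2026} concerns kernels that are close to an exact sampler. Fix a function $f$, write $Q_0(\cdot\mid f(X))$ for the conditional law of $X$ given $f(X)$, and let
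\[D=\dtv\big(P(\cdot\mid X),\,Q_0(\cdot\mid f(X))\big).\]
If $X''\mid X\sim Q_0(\cdot\mid f(X))$, then $\EE{D}=\dtv\big((X,X'),(X,X'')\big)$, which is the form in which they state the first of the two assumptions below.

\begin{theorem}[{\citealp[Theorem 2]{barber2026}}]\label{thm:tv}
For every finite or infinite $m$ and every $\alpha\in[0,1]$,
\[\PP{p_m\leq\alpha}\leq\begin{cases}\alpha+\sqrt{2\epsilon}&\textnormal{if }\EE{D}\leq\epsilon,\\ \alpha+\epsilon&\textnormal{if $D\leq\epsilon$ almost surely.}\end{cases}\]
\end{theorem}

\section{Applications}
We apply Theorem~\ref{thm:cov} to two settings from \citet{barber2026} in which~\eqref{eqn:fb} can fail.

\subsection{Reversible MCMC with an odd number of steps}
Let $\pi$ be a Markov kernel that is reversible with respect to $Q_0$, and let $P=\pi^s$ with $s$ odd. Suppose that the spectrum of $\pi$ on $L^2(Q_0)$ lies in $[-\rho,1]$, where $\rho\in[0,1]$. Then $\langle g,Pg\rangle\geq-\rho^s\|g\|^2$ for all $g\in L^2(Q_0)$. Taking $g=\mathbf{1}_A-Q_0(A)$ gives~\eqref{eqn:cov} with $\lambda=\rho^s$, and so
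\[\PP{p_m\leq\alpha}\leq\frac{2\alpha+\rho^s}{1+\rho^s}.\]
Thus only the negative part of the spectrum can push the Type-I error above $2\alpha$.

\begin{example}[A kernel with $\lambda=0$ that is not forward--backward]\label{ex:cycle}
Let $Q_0$ be uniform on the vertices of a $5$-cycle. Let $P$ stay in place with probability $2/5$, and otherwise move to a uniformly chosen neighbor, so that $(X,X')$ is exchangeable. If $|A|\leq2$, then $\PP{X,X'\in A}\geq\frac25Q_0(A)\geq Q_0(A)^2$. Replacing $A$ by its complement leaves the covariance unchanged, so~\eqref{eqn:cov} holds with $\lambda=0$.

If~\eqref{eqn:fb} held, then almost surely the law of $X$ given $Y$ could not charge two distinct nonadjacent vertices. It would therefore have at most two atoms, forcing $\PP{X=X'}\geq1/2$. But this probability is $2/5$.
\end{example}

\subsection{Balanced permutation tests}
Let $n$ be a positive multiple of $4$, let $X$ be an exchangeable vector of $n$ responses, and fix a treated group $G\subseteq\{1,\dots,n\}$ of size $n/2$. A permutation $\sigma$ is \emph{balanced} if $|\sigma(G)\cap G|=n/4$. Each copy is $X_\sigma$, the vector whose $i$th entry is entry $\sigma(i)$ of $X$, for a uniformly random balanced $\sigma$. Let $\Bal\geq2$ be the largest $b$ for which there are permutations $\sigma_1,\dots,\sigma_b$ with $\sigma_i\sigma_j^{-1}$ balanced whenever $i\neq j$.

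\begin{proposition}\label{prop:bal}
In this setting, for every finite or infinite $m$ and every $\alpha\in[0,1]$,
\[\PP{p_m\leq\alpha}\leq2\alpha\left(1-\frac1\Bal\right)+\frac1\Bal.\]
\end{proposition}

\noindent This halves the additive term $2/\Bal$ in \citet[Proposition 10]{barber2026}. The idea of using a pairwise balanced family is theirs.

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
Take $\sigma_1,\dots,\sigma_b$ as above with $b=\Bal$, and let $K$ be the group of permutations that preserve $G$. Draw $\kappa_1,\dots,\kappa_b\iidsim\Unif(K)$ independently of $X$, and set $\tau_i=\kappa_i\sigma_i$ and $Z_i=X_{\tau_i^{-1}}$. The double coset $K\sigma K$ is determined by $|\sigma(G)\cap G|$, so $\tau_i\tau_j^{-1}=\kappa_i\sigma_i\sigma_j^{-1}\kappa_j^{-1}$ is uniform over the balanced permutations for $i\neq j$. Since $X$ is exchangeable, $Z_i$ has law $Q_0$ and is independent of $(\tau_1,\dots,\tau_b)$. As $Z_j=(Z_i)_{\tau_i\tau_j^{-1}}$, every pair $(Z_i,Z_j)$ with $i\neq j$ has the law of $(X,X')$. In particular $(X,X')$ is exchangeable, and
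\[0\leq\textnormal{Var}\Big(\sum_{i=1}^b\One{Z_i\in A}\Big)=b\,\textnormal{Var}\big(\One{X\in A}\big)+b(b-1)\,\textnormal{Cov}\big(\One{X\in A},\One{X'\in A}\big).\]
Now apply Theorem~\ref{thm:cov} with $\lambda=1/(b-1)$.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\paragraph{Infinite case.}
Fix $t\in[0,1]$, and let $A=\{x:q(x)\leq t\}$ and $a=\PP{X\in A}=\PP{p_\infty\leq t}$. Then
\begin{equation}\label{eqn:pair}
a^2\ \leq\ \PP{X\in A,\,X'\in A}\ \leq\ 2\,\PP{X\in A,\,T(X')\geq T(X)}\ \leq\ 2ta.
\end{equation}
The first step holds because $\PPst{X\in A}{Y}$ has mean $a$ and, by~\eqref{eqn:fb}, second moment $\PP{X\in A,\,X'\in A}$. For the second step, if $X$ and $X'$ both lie in $A$, then at least one of the events $\{X\in A,\,T(X')\geq T(X)\}$ and $\{X'\in A,\,T(X)\geq T(X')\}$ occurs, and these are equally likely because $(X,X')$ is exchangeable. The third step follows by conditioning on $X$, since $q\leq t$ on $A$. Hence $\PP{p_\infty\leq t}=a\leq2t$.

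\paragraph{Finite case.}
Let $k=\lfloor\alpha(m+1)\rfloor$, so that $p_m\leq\alpha$ exactly when fewer than $k$ of the events $\{T(X_i)\geq T(X)\}$ occur. We may assume $1\leq k\leq m$, since rejection is impossible if $k=0$, and $\alpha=1$ if $k=m+1$.

Draw $U_1,\dots,U_m\iidsim\Unif[0,1]$ independently of $X$. Their $k$th smallest value $U_{(k)}$ has mean $k/(m+1)$, because this mean is the chance that one further uniform draw is among the $k$ smallest of all $m+1$. Given $X$, the events $\{T(X_i)\geq T(X)\}$ are independent with probability $p_\infty$ each, and so are the events $\{U_i<p_\infty\}$. Fewer than $k$ of the latter occur exactly when $p_\infty\leq U_{(k)}$. Therefore
\begin{equation}\label{eqn:threshold}
\PP{p_m\leq\alpha}\ =\ \PP{p_\infty\leq U_{(k)}}\ \leq\ \EE{2U_{(k)}}\ =\ \frac{2k}{m+1}\ \leq\ 2\alpha,
\end{equation}
where the first inequality is the infinite case, applied conditionally on $U_{(k)}$.\qed

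\subsection{Proof of Theorem~\ref{thm:cov}}\label{sec:proof_cov}

\paragraph{Infinite case.}
The last two steps of~\eqref{eqn:pair} need only exchangeability of the pair. Using~\eqref{eqn:cov} in place of the first step gives $a^2-\lambda a(1-a)\leq2ta$, and so $a\leq(2t+\lambda)/(1+\lambda)$.

\paragraph{Finite case.}
The first equality in~\eqref{eqn:threshold} holds for any kernel $P$. Thus, if $\PP{p_\infty\leq t}\leq ct+d$ for all $t\in[0,1]$, where $c,d\geq0$, then
\begin{equation}\label{eqn:affine}
\PP{p_m\leq\alpha}\leq c\,\EE{U_{(k)}}+d\leq c\alpha+d.
\end{equation}
(The final bound is trivial for $k=0$, and also for $\alpha=1$, since taking $t=1$ shows that $c+d\geq1$.) Now take $c=2/(1+\lambda)$ and $d=\lambda/(1+\lambda)$.\qed

\subsection{Proof of Theorem~\ref{thm:tv}}

\paragraph{Infinite case.}
As in \citet{barber2026}, we compare $p_\infty$ with $\tilde p=\PPst{T(X'')\geq T(X)}{X}$. Given $f(X)$, this is the ordinary upper-tail p-value of $T(X)$ under its true conditional law, so $\PP{\tilde p\leq u}\leq u$ for all $u\geq0$. Also $\tilde p\leq p_\infty+D$. Hence $a=\PP{p_\infty\leq t}$ satisfies
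\[a\leq\PP{\tilde p\leq t+s}+\PP{D>s}\leq t+s+\PP{D>s}\quad\textnormal{for all }s\geq0.\]
If $D\leq\epsilon$ almost surely, the choice $s=\epsilon$ gives $a\leq t+\epsilon$. If $\EE{D}\leq\epsilon$ and $a>t$, then
\[\epsilon\geq\int_0^{a-t}\PP{D>s}\,\mathrm{d}s\geq\int_0^{a-t}(a-t-s)\,\mathrm{d}s=\frac{(a-t)^2}{2},\]
so that $a\leq t+\sqrt{2\epsilon}$.

\paragraph{Finite case.}
Apply~\eqref{eqn:affine} with $c=1$, and with $d=\epsilon$ or $d=\sqrt{2\epsilon}$.\qed

\section{Discussion}\label{sec:discussion}
The proof locates the factor of $2$ in a single union bound: of two points in the rejection region, either one may have the larger statistic. The passage to finitely many copies uses nothing about the kernel, and preserves every affine bound on the Type-I error.

\paragraph{Relation to averages of p-values.}
As \citet{barber2026} point out, the case $m=\infty$ of Theorem~\ref{thm:main} follows from earlier results on averaged and posterior predictive p-values \citep{ruschendorf1982,meng1994,vovk2020,wang2024}. That route first builds a valid p-value given $Y$ and then controls the effect of averaging it. The chain~\eqref{eqn:pair} replaces both steps.

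\paragraph{Relation to tournaments and spectral bounds.}
The upper bound in~\eqref{eqn:pair} is a probabilistic version of counting the games played within a set of players in a tournament \citep{landau1953}. This count is also the source of the factor of $2$ for the jackknife+ \citep{barber2021}, and we borrow the idea from there. In a tournament every pair of players meets. Here pairs meet according to the law of $(X,X')$, and the lower bound $a^2$ ensures that enough games take place inside $A$. For $m=\infty$ and $\alpha=0$, the calculation behind Theorem~\ref{thm:cov} is the one that gives Hoffman's bound on independent sets in regular graphs \citep[see][]{haemers2021}.

\paragraph{Relation to the power of Monte Carlo tests.}
The first equality in~\eqref{eqn:threshold} says that a Monte Carlo test behaves like its limiting test run at a Beta-distributed level. This representation is not new: it is a standard tool for studying the power lost by simulation \citep{hope1968,jockel1986}. We apply it under the null, to a limiting test that is not exact. Independent random thresholds also appear in \citet[Proposition 4.5]{wang2024}, where they characterize p*-variables, and \citet{paul2026} use inequalities for order statistics to study resampling methods with a fixed number of draws. For balanced permutations, \citet[Appendix A.3]{barber2026} themselves transfer a concave bound from $p_\infty$ to $p_m$, by stochastic ordering and Khintchine's theorem. That transfer also follows from the first equality in~\eqref{eqn:threshold} and Jensen's inequality.

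\paragraph{Limitations.}
Like the original argument, ours needs $T$ to be fixed in advance and the copies to be conditionally independent given $X$. It does not apply to copies taken along a single trajectory, where the general bound for reversible chains is $\sqrt{2\alpha}$ \citep{chikina2017}.

\begin{thebibliography}{99}

\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
Predictive inference with the jackknife+.
\emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Barber and Ramdas(2026)]{barber2026}
R.~F. Barber and A.~Ramdas.
Monte Carlo testing: non-asymptotic guarantees without joint exchangeability.
arXiv:2607.23010, 2026.

\bibitem[Besag and Clifford(1989)]{besag1989}
J.~Besag and P.~Clifford.
Generalized Monte Carlo significance tests.
\emph{Biometrika}, 76(4):633--642, 1989.

\bibitem[Chikina et~al.(2017)]{chikina2017}
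M.~Chikina, A.~Frieze, and W.~Pegden.
Assessing significance in a Markov chain without mixing.
\emph{Proceedings of the National Academy of Sciences}, 114(11):2860--2864, 2017.

\bibitem[Haemers(2021)]{haemers2021}
W.~H. Haemers.
Hoffman's ratio bound.
\emph{Linear Algebra and its Applications}, 617:215--219, 2021.

\bibitem[Hope(1968)]{hope1968}
A.~C.~A. Hope.
A simplified Monte Carlo significance test procedure.
\emph{Journal of the Royal Statistical Society, Series B}, 30(3):582--598, 1968.

\bibitem[J\"ockel(1986)]{jockel1986}
K.-H. J\"ockel.
Finite sample properties and asymptotic efficiency of Monte Carlo tests.
\emph{Annals of Statistics}, 14(1):336--347, 1986.

\bibitem[Landau(1953)]{landau1953}
H.~G. Landau.
On dominance relations and the structure of animal societies: III. The condition for a score structure.
\emph{Bulletin of Mathematical Biophysics}, 15:143--148, 1953.

\bibitem[Meng(1994)]{meng1994}
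X.-L. Meng.
Posterior predictive $p$-values.
\emph{Annals of Statistics}, 22(3):1142--1160, 1994.

\bibitem[Paul and Kuchibhotla(2026)]{paul2026}
M.~Paul and A.~K. Kuchibhotla.
On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more.
arXiv:2604.15229, 2026.

\bibitem[R\"uschendorf(1982)]{ruschendorf1982}
L.~R\"uschendorf.
Random variables with maximum sums.
\emph{Advances in Applied Probability}, 14(3):623--632, 1982.

\bibitem[Schweder(1982)]{schweder1982}
T.~Schweder.
On the dispersion of mixtures.
\emph{Scandinavian Journal of Statistics}, 9(3):165--169, 1982.

\bibitem[Shaked(1980)]{shaked1980}
M.~Shaked.
On mixtures from exponential families.
\emph{Journal of the Royal Statistical Society, Series B}, 42(2):192--198, 1980.

\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
M.~Shaked and J.~G. Shanthikumar.
\emph{Stochastic Orders}. Springer, 2007.

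\bibitem[Vovk and Wang(2020)]{vovk2020}
V.~Vovk and R.~Wang.
Combining p-values via averaging.
\emph{Biometrika}, 107(4):791--808, 2020.

\bibitem[Wang(2024)]{wang2024}
R.~Wang.
Testing with p*-values: between p-values, mid p-values, and e-values.
\emph{Bernoulli}, 30(2):1313--1346, 2024.

\end{thebibliography}

\appendix

\section{Additional proofs: the p*-property}\label{app:pstar}
A random variable $p\in[0,1]$ is a \emph{p*-variable} if $\EE{(t-p)_+}\leq t^2/2$ for all $t\in[0,1]$. This is the usual equivalent form of the statement that $p$ lies below $\Unif[0,1]$ in the decreasing convex order \citep[Section 4.A]{shaked2007}. Nothing in the main text depends on the next result.

\begin{proposition}\label{prop:pstar}
Under~\eqref{eqn:fb}, or more generally under the assumptions of Theorem~\ref{thm:cov} with $\lambda=0$, $p_m$ is a p*-variable for every finite or infinite $m$.
\end{proposition}

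\begin{proof}[Proof of Proposition~\ref{prop:pstar}]
We keep the notation of Section~\ref{sec:proof_main}. The first two steps of~\eqref{eqn:pair} say that $\EE{p_\infty\One{X\in A}}\geq a^2/2$. Therefore
\[\EE{(t-p_\infty)_+}=ta-\EE{p_\infty\One{X\in A}}\leq ta-a^2/2\leq t^2/2,\]
which settles the case $m=\infty$.

For finite $m$, let $B=\sum_{i=1}^m\One{U_i<p_\infty}$, so that $p_m$ has the law of $(1+B)/(m+1)$, and set $U_{(m+1)}=1$. For any integer $1\leq k\leq m+1$, the quantity $(k-1-B)_+$ counts the indices $j<k$ with $U_{(j)}\geq p_\infty$. Given $X$ and $U_{(k)}=u$, the points $U_{(1)},\dots,U_{(k-1)}$ are an ordered i.i.d.\ sample from $\Unif[0,u]$. Hence
\[\EEst{(k-1-B)_+}{U_{(k)}=u}=(k-1)\,\frac{\EE{(u-p_\infty)_+}}{u}\leq\frac{(k-1)u}{2}.\]
It follows that $h(s)=\EE{(s-1-B)_+}$ satisfies $h(k)\leq\frac{k(k-1)}{2(m+1)}$, and this also holds for $k=0$. Since $B$ is an integer, $h$ is affine between consecutive integers. So for $s=k+\theta$ with $0\leq k\leq m$ and $\theta\in[0,1]$,
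\[h(s)\leq\frac{k(k-1)+2\theta k}{2(m+1)}\leq\frac{s^2}{2(m+1)}.\]
Taking $s=(m+1)t$ gives $\EE{(t-p_m)_+}=h(s)/(m+1)\leq t^2/2$.
\end{proof}

\end{document}
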